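\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal regret for combinatorial semi-bandits with known covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic semi-bandit, the learner pulls $m$ of $d$ arms at each stage and sees their rewards. Degenne and Perchet showed how the regret depends on a bound $\gamma$ on the correlations between arms, up to a factor $\log^2 m$ and for large horizons. We close this gap and treat all horizons. For unit variances and gaps of order $\Delta\le\sqrt m$, the optimal regret on the hardest action set is of order
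\[
\min\Big\{T\Delta,\ \frac{d}{\Delta}\Big(m+(1+\gamma(m-1))\log_+\frac{T\Delta^2}{dm}\Big)\Big\}.
\]
One anytime index algorithm attains this rate. The same algorithm attains the asymptotic lower bound of Degenne and Perchet with its exact constant. We also show that the factor $\log^2m$ can be deleted from the asymptotic bound of their algorithm OLS-UCB, as their experiments suggested.
\end{abstract}

\section{Introduction and setting}

The difficulty of a combinatorial semi-bandit depends on the joint law of the arms. The regret can be of order $\frac{dm}{\Delta}\log T$ when they are arbitrarily correlated \cite{kveton}, and it is smaller when they are independent \cite{combes}. Degenne and Perchet \cite{DP} interpolated between these cases. They proved a lower bound of order $(1+\gamma(m-1))\frac d\Delta\log T$ and an upper bound with leading term $((1-\gamma)\log^2m+\gamma m)\frac d\Delta\log T$. The other terms of their upper bound can dominate until $T$ is exponential in $m$. In this paper we find the exact leading constant, and the right order of the regret at every horizon.

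We use the model of \cite{DP}. The learner knows a set $\mathcal A\subset\{0,1\}^d$ of actions, each of which is identified with a set of $m$ arms. Arms that belong to no action are discarded. At stage $t$ the learner chooses $A_t\in\mathcal A$, gains $A_t^\top X_t$ and observes $X^{(i)}_t$ for $i\in A_t$. The vectors $X_t=\mu+\eta_t$ are i.i.d.\ with unknown mean $\mu\in\mathbb R^d$. Fix an optimal action $A^*$, which need not be unique, and let
\[
\Delta_A=(A^*-A)^\top\mu,\qquad \Delta_t=\Delta_{A_t},\qquad R_T=\sum_{t=1}^T\Delta_t .
\]
The smallest positive gap is $\Delta_{\min}$ and the largest gap is $\Delta_{\max}$. The smallest positive gap of an action containing $i$ is $\Delta_{i,\min}$. Arms that are in no suboptimal action are left out of sums involving $\Delta_{i,\min}$.

The noise satisfies $\E e^{u^\top\eta_t}\le e^{u^\top Cu/2}$ for all $u\in\mathbb R^d$ and some positive semi-definite $C$. The learner is given a positive semi-definite matrix $\Gamma$ with non-negative coefficients such that $C\preceq_+\Gamma$, that is, $u^\top Cu\le u^\top\Gamma u$ for all $u\in\mathbb R_+^d$. We write $\sigma_i^2=\Gamma^{(ii)}>0$. Let $\gamma\in[0,1]$ bound $\Gamma^{(ij)}/(\sigma_i\sigma_j)$ for all distinct arms $i,j$ of a common action, and set
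\[
\kappa=1+\gamma(m-1).
\]
We call $v\in\mathbb R^d$ \emph{admissible} if $u^\top\Gamma u\le\sum_iv_iu_i^2$ for every $u\in\mathbb R_+^d$ supported in an action. The inequality $2xy\le x^2+y^2$ shows that both
\begin{equation}\label{eq:v}
v_i=\kappa\sigma_i^2\qquad\text{and}\qquad v_i=\max_{A\ni i}\sum_{j\in A}\Gamma^{(ij)}
\end{equation}
are admissible. The second choice comes from \cite{PPV,PBPV}.

Throughout, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The matrix $I_A$ is diagonal with diagonal $A$, and $\Gamma_A=I_A\Gamma I_A$. The letter $c$ denotes a positive universal constant that may change from line to line; we make no attempt to optimize it. We will use the Donsker--Varadhan inequality: for probability measures $P,Q$ and a $P$-integrable function $F$,
\begin{equation}\label{eq:DV}
\int F\,dP\le \KL(P,Q)+\log\int e^F\,dQ .
\end{equation}

\section{Lower bound}

Theorem~1 of \cite{DP} considers $d/m$ disjoint paths, with Gaussian arms of variance $\sigma^2$, correlation $\gamma$ inside each path, and one path better than all others by $\Delta$. On this problem every consistent algorithm satisfies
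\begin{equation}\label{eq:DPlower}
\liminf_{T\to\infty}\frac{\E R_T}{\log T}\ge\frac{2\kappa\sigma^2(d-m)}{\Delta}.
\end{equation}
At finite horizons there is a second cost, which independence does not reduce.

\begin{theorem}\label{th:lower}
Let $d\ge2m$ be a multiple of $m$, let $\sigma,\Delta>0$, $\gamma\in[0,1]$ and $T\ge1$, and let $\Gamma=\sigma^2((1-\gamma)I_d+\gamma\mathbf 1\mathbf 1^\top)$. There is an action set with the following property. For every algorithm there is a Gaussian problem with $C\preceq_+\Gamma$ and all positive gaps in $[\Delta,32\Delta]$ on which
\[
\E R_T\ge c\,\min\Big\{T\Delta,\ \frac{\sigma^2d}{\Delta}\Big(m+\kappa\log_+\frac{T\Delta^2}{\sigma^2dm}\Big)\Big\}.
\]
\end{theorem}

The logarithmic term comes from disjoint paths. For the term $\sigma^2dm/\Delta$ we take independent arms and let the actions be the words of an error-correcting code. Each arm then carries a signal of order $\Delta/m$, while every mistake costs at least $\Delta$. The proof is in Appendix~\ref{app:lower}.

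\section{OLS-MOSS algorithm and analysis}

\subsection{The algorithm and its regret}

Let $n_t^{(i)}$ be the number of pulls of arm $i$ before stage $t$. Let $\hat\mu^{(i)}_t$ be the average of the corresponding rewards, which is the least squares estimator of \cite{DP}. Given an admissible $v$ and a parameter $\rho>0$, set $b_i=\max(v_i,m\sigma_i^2)$ and
\[
w_t(A)=\sum_{i\in A}\frac{v_i}{n_t^{(i)}},\qquad
s_t(A)=\sum_{i\in A}\frac{b_i}{n_t^{(i)}},\qquad
h_\tau(w)=\sqrt{2w\log_+\frac{\tau w}{\rho}} .
\]
Note that $w_t(A)\le s_t(A)$. The truncated logarithm is modelled on MOSS \cite{AB,DPanytime}.

\begin{algorithm}
\caption{OLS-MOSS.}
\begin{algorithmic}[1]
\Require An admissible vector $v$ and a number $\rho>0$.
\State Initialization: use at most $d$ stages to observe every arm.
\For{each later stage $t$}
\State Set $E_t(A)=h_t(w_t(A))+9\sqrt{s_t(A)}$.
\State Play $A_t\in\arg\max_{A\in\mathcal A}\ A^\top\hat\mu_t+E_t(A)$.
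\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $T\ge1$ and $\delta\ge0$. Write $\bar\Delta_i=\max(\Delta_{i,\min},\delta)$ and $\bar\Delta=\max(\Delta_{\min},\delta)$. The regret of OLS-MOSS satisfies
\[
\E R_T\le c\sum_{i}\frac{v_i\log_+(T\bar\Delta_i^2/\rho)+b_i}{\bar\Delta_i}+\frac{c\rho}{\bar\Delta}+\delta T+d\Delta_{\max}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Take $v_i=\kappa\sigma_i^2$ and $\rho=m\tr\Gamma$. For all $T\geq 1$ and $0<\Delta\le\Delta_{\min}$,
\begin{align*}
\E R_T&\le \frac{c\tr\Gamma}{\Delta}\Big(m+\kappa\log_+\frac{T\Delta^2}{m\tr\Gamma}\Big)+d\Delta_{\max},\\
\E R_T&\le c\sqrt{mT\tr\Gamma}+d\Delta_{\max}.
\end{align*}
\end{corollary}
\begin{proof}
Here $b_i=m\sigma_i^2$. For $x\ge y>0$ we have $\log_+(Tx^2/\rho)/x\le(1+\log_+(Ty^2/\rho))/y$. Apply Theorem~\ref{th:main} first with $\delta=0$ and $y=\Delta$, then with $\delta=y=\sqrt{\rho/T}$.
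\end{proof}

On the problems of Theorem~\ref{th:lower} the regret never exceeds $32T\Delta$, and the initialization cost $d\Delta_{\max}$ is at most $32\sigma^2dm/\Delta$ when $\Delta\le\sigma\sqrt m$. In this range the upper and lower bounds agree up to a universal factor, for all $d$, $m$, $\gamma$ and $T$. The next result gives the sharp constant as $T$ grows.

\begin{theorem}\label{th:exact}
Let $J$ be the set of arms that belong to no optimal action. For every admissible $v$ and every $\rho>0$, OLS-MOSS satisfies
\[
\limsup_{T\to\infty}\frac{\E R_T}{\log T}\le\sum_{i\in J}\frac{2v_i}{\Delta_{i,\min}} .
\]
\end{theorem}

For the disjoint paths and $v_i=\kappa\sigma^2$, the right-hand side equals that of \eqref{eq:DPlower}. With the second choice in \eqref{eq:v}, it equals the refined lower bound $\frac2\Delta\sum_{i\notin A^*}\max_{A\ni i}\sum_{j\in A}\Gamma^{(ij)}$ that \cite[Theorem~1]{PPV} proves for disjoint paths with Gaussian noise of covariance $\Gamma$.

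Our method also applies to OLS-UCB \cite{DP}. That algorithm has a parameter $\lambda>0$ and maximizes $A^\top\hat\mu_t+E_t(A)$ with
\[
E_t(A)^2=2f(t)\Big(\lambda\sum_{i\in A}\frac{\sigma_i^2}{n_t^{(i)}}+\sum_{i,j\in A}\frac{n_t^{(ij)}\Gamma^{(ij)}}{n_t^{(i)}n_t^{(j)}}\Big).
\]
Here $n_t^{(ij)}$ counts the joint pulls of $i$ and $j$, and $f(t)=\log t+(m+2)\log\log t+\frac m2\log(1+e/\lambda)$. On the basis of simulations, Degenne and Perchet suggested that its regret scales with $1+\gamma(m-1)$. Part (a) below confirms this for the coefficient of $\log T$.

\begin{theorem}\label{th:ols}
(a) OLS-UCB satisfies
\[
\limsup_{T\to\infty}\frac{\E R_T}{\log T}\le\big(144(1+\lambda)+64\gamma m\big)\sum_i\frac{\sigma_i^2}{\Delta_{i,\min}} .
\]
(b) Run OLS-MOSS with the second choice in \eqref{eq:v}, but use $v_{i,A}=\sum_{j\in A}\Gamma^{(ij)}$ in place of $v_i$ in $w_t(A)$. Then
\[
\limsup_{T\to\infty}\frac{\E R_T}{\log T}\le144\sum_i\ \max_{A\ni i,\ \Delta_A>0}\frac{v_{i,A}}{\Delta_A}.
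\]
\end{theorem}

We prove Theorem~\ref{th:main} in Sections~\ref{sec:dec} to \ref{sec:var}, and Theorems~\ref{th:exact} and~\ref{th:ols} in Appendix~\ref{app:asymp}.

\subsection{Comparison with other algorithms}

Take unit variances for this discussion. Theorem~2 of \cite{DP} has order
\[
\big(\log T+m\log\log T\big)\sum_i\frac{(\lambda+1-\gamma)\log^2m+\gamma m}{\Delta_{i,\min}}+\frac{dm^2\Delta_{\max}}{\Delta_{\min}^2}.
\]
Theorem~\ref{th:main} removes the factor $\log^2m$ and the $\log\log T$ term. Apart from the initialization, its additive term is $dm/\Delta_{\min}$, which Theorem~\ref{th:lower} shows to be necessary.

Later work on correlated arms replaced $\gamma m$ by row sums of the covariance or of $\Gamma$, but kept the factor $\log^2m$ \cite{PPV,PBPV,zhou}. The algorithms of \cite{PPV,zhou} also estimate the covariance, which ours does not. For isotropic subgaussian noise, the factor was lowered to $\log m$ for Thompson sampling \cite{perrault,ZC}.

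The closest result is that of Wagenmaker, Katz-Samuels and Jamieson \cite{WKJ}. For independent arms they were the first to obtain a leading term $d\log T/\Delta_{\min}$ on every action set. Their algorithm knows $T$ and solves experimental design problems. With $\ell=\lceil\log(4\Delta_{\max}/\Delta_{\min})\rceil$, its regret has order
\[
\frac{d\log(\ell T)+\omega\ell^2}{\Delta_{\min}}+d\ell^2\Delta_{\max}.
\]
The squared Gaussian width $\omega$ is at most of order $dm\log d$, and is smaller for some action sets. Our bounds cover correlated arms, use the gap of each arm, need no horizon and have the exact constant. Even for independent arms they improve the worst-case second term, by the factor $\ell^2\log d$.

For bounded rewards, mirror descent attains the gap-free rate $\sqrt{mdT}$ \cite{ABL}, and a MOSS-type index attains it up to a factor $\log m$ under a cardinality constraint \cite{ye}. Corollary~\ref{cor} obtains this rate together with the optimal gap-dependent bounds.

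Our notion of optimality is that of \cite{DP}: the worst case over action sets. On a particular problem with independent Gaussian arms, algorithms that solve the Graves--Lai program can have a smaller asymptotic constant \cite{cuvelier}. Also, like OLS-UCB, our algorithm maximizes a nonlinear index over $\mathcal A$, and we do not claim that it is computationally efficient.

\subsection{Regret decomposition}\label{sec:dec}

The initialization costs at most $d\Delta_{\max}$, and from now on $t$ denotes a later stage. Stages with $\Delta_t\le\delta$ cost at most $\delta T$ in total. For an action $A$ and a real $\tau>0$, let
\[
G_t(A)=A^\top(\mu-\hat\mu_t),\qquad
Y_\tau(A)=\sup_t\Big(G_t(A)-h_\tau(w_t(A))-8\sqrt{s_t(A)}\Big)_+ .
\]
As in \cite{DP}, we set apart the stages where $A^*$ is underestimated or $A_t$ is overestimated:
\[
\mathbb G_t=\{\Delta_t>\delta,\ Y_t(A^*)>\Delta_t/4\},\qquad
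\mathbb H_t=\{\Delta_t>\delta,\ -G_t(A_t)>\Delta_t/4\}.
\]
A stage is \emph{regular} if $\Delta_t>\delta$ and neither event occurs.

\begin{lemma}\label{lem:regular}
At a regular stage, $\Delta_t\le2E_t(A_t)$, and every action $A$ satisfies
\[
E_t(A)\le G_t(A)+\Delta_A+E_t(A_t).
\]
\end{lemma}
\begin{proof}
Since $A_t$ has the largest index,
\[
E_t(A)-G_t(A)-\Delta_A\le E_t(A_t)-G_t(A_t)-\Delta_t\le E_t(A_t)-\tfrac34\Delta_t .
\]
This gives the second claim. For $A=A^*$ the left side is at least $-Y_t(A^*)\ge-\Delta_t/4$, which gives the first.
\end{proof}

The analysis of \cite{DP} counts stages using the first claim alone. The second claim bounds the exploration terms of the actions that were \emph{not} played, and this is what removes the logarithms of $m$.

\subsection{Expected regret from $\mathbb H_t$}

\begin{lemma}\label{lem:H}
For any algorithm, $\E\sum_t\Delta_t\I\{\mathbb H_t\}\le128\sum_i m\sigma_i^2/\bar\Delta_i$.
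\end{lemma}
\begin{proof}
Since $A_t$ is chosen independently of $X_t$, the successive noises observed on arm $i$ are i.i.d.; we extend the sequence by independent copies if it is finite. Let $\xi_{i,n}$ be the mean of the first $n$ of them, so that $\Prob\{\xi_{i,n}>x\}\le e^{-nx^2/(2\sigma_i^2)}$ for $x>0$. We share the gap among the arms, as in \cite{WC}. On $\mathbb H_t$ we have $\Delta_t\ge\bar\Delta_i$ for all $i\in A_t$, hence
\[
\frac{\Delta_t}8\le-G_t(A_t)-\frac{\Delta_t}8\le\sum_{i\in A_t}\Big(\xi_{i,n_t^{(i)}}-\frac{\bar\Delta_i}{8m}\Big)_+ .
\]
Each pair $(i,n)$ appears at one stage at most. It remains to note that, for $y>0$,
\[
\sum_{n\ge1}\E(\xi_{i,n}-y)_+\le\int_y^\infty\sum_{n\ge1}e^{-nx^2/(2\sigma_i^2)}dx\le\int_y^\infty\frac{2\sigma_i^2}{x^2}\,dx=\frac{2\sigma_i^2}{y}.\qedhere
\]
\end{proof}

\subsection{Expected regret from $\mathbb G_t$}

In this section $A$ is a fixed action, and we drop it from the notation. A union bound over the values of its $m$ counters is the source of the term $m\log\log t$ in \cite{DP}. We use instead the variational form of the method of mixtures \cite{catoni,chugg}. The mixing law is compound Poisson rather than Gaussian, which lets a single mixture serve for all values of the counters.

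\begin{lemma}\label{lem:conc}
For any algorithm and all $\alpha,\theta,x>0$,
\begin{equation}\label{eq:lin}
\Prob\Big\{\exists t:\ G_t\ge\alpha+\frac{s_t}{2\alpha}+\frac{\theta w_t}{2}+\frac x\theta\Big\}\le e^{-x}.
\end{equation}
Consequently, for all $z,\nu>0$,
\begin{equation}\label{eq:box}
\Prob\big\{\exists t:\ w_t\le z^2,\ G_t\ge3\sqrt{s_t}+(\nu+2)z\big\}\le2e^{-\nu^2/2}.
\end{equation}
\end{lemma}
\begin{proof}
For $u\in\mathbb R_+^d$ supported in $A$, let
\[
L_t(u)=-\sum_{k<t}\Big(u^\top I_{A_k}\eta_k+\tfrac12u^\top\Gamma_{A_k}u\Big).
\]
Since $C\preceq_+\Gamma$, the process $e^{L_t(u)}$ is a supermartingale started at $1$. So is $\int e^{L_t}dQ$ for any fixed law $Q$ on such vectors. By Ville's maximal inequality, with probability at least $1-e^{-x}$ this mixture stays below $e^x$ forever. On that event, \eqref{eq:DV} gives
\begin{equation}\label{eq:pac}
\int L_t\,dP<\KL(P,Q)+x
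\end{equation}
simultaneously for all $t$ and all $P$ with finite second moments and $\KL(P,Q)<\infty$.

Set $a=\alpha\theta/m$ and $g_i=2a/(\theta\sigma_i^2)$. Let $Q=\bigotimes_{i\in A}Q_i$, where $Q_i$ is the law of the sum of a Poisson$(a)$ number of independent exponential variables of mean $g_i$. Its log-Laplace transform is
\[
\psi_i(y)=a\big((1-g_iy)^{-1}-1\big),\qquad y<1/g_i .
\]
For $r_i>0$, let $y_i=(1-1/r_i)/g_i$ and let $P_i$ have density $e^{y_iu-\psi_i(y_i)}$ with respect to $Q_i$. Then $P_i$ has mean $\psi_i'(y_i)=ag_ir_i^2$ and variance $\psi_i''(y_i)=2ag_i^2r_i^3$, and
\[
\KL(P_i,Q_i)=y_i\psi_i'(y_i)-\psi_i(y_i)=a(r_i-1)^2 .
\]
Given $t$, choose $r_i$ so that the mean is $\theta/n_t^{(i)}$. This gives
\[
ar_i^2=\frac{\theta m\sigma_i^2}{2\alpha n_t^{(i)}},\qquad
\tfrac12n_t^{(i)}\sigma_i^2\operatorname{Var}(P_i)=\theta\sigma_i^2g_ir_i=2ar_i .
\]
Let $P=\bigotimes_{i\in A} P_i$ and let $\bar u$ be its mean. By independence and admissibility,
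\[
\int u^\top\Gamma_{A_k}u\,dP\le\sum_{i\in A\cap A_k}\big(v_i\bar u_i^2+\sigma_i^2\operatorname{Var}(P_i)\big).
\]
Summing over $k<t$ yields $\int L_t\,dP\ge\theta G_t-\theta^2w_t/2-\sum_{i\in A}2ar_i$. Since $2r+(r-1)^2=1+r^2$, inequality \eqref{eq:pac} implies
\[
\theta G_t<\frac{\theta^2w_t}2+\sum_{i\in A}(a+ar_i^2)+x\le\frac{\theta^2w_t}2+\theta\alpha+\frac{\theta s_t}{2\alpha}+x .
\]
This proves \eqref{eq:lin}.

For each integer $j\ge0$, apply \eqref{eq:lin} with $\alpha=(j+1)z$, $\theta=(\nu+j)/z$ and $x=(\nu+j)^2/2$. If $w_t\le z^2$ and $jz\le\sqrt{s_t}<(j+1)z$, the threshold in \eqref{eq:lin} is at most
\[
\tfrac32(j+1)z+(\nu+j)z\le3\sqrt{s_t}+(\nu+2)z .
\]
Now \eqref{eq:box} follows from $\sum_{j\ge0}e^{-(\nu+j)^2/2}\le2e^{-\nu^2/2}$.
\end{proof}

\begin{lemma}\label{lem:Y}
For all $\tau,y>0$, we have $\E Y_\tau^2\le c\rho/\tau$ and $\sum_{t\ge1}\Prob\{Y_t>y\}\le c\rho/y^2$. Moreover,
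\[
\E\sum_t\Delta_t\I\{\mathbb G_t\}\le c\rho/\bar\Delta .
\]
\end{lemma}
\begin{proof}
For $k\ge1$ set
\[
z_k=\sqrt{\rho/\tau}\;e^{\sqrt k/2},\qquad \nu_k=\sqrt2\,k^{1/4}+1,\qquad x_k=(\nu_k+2)^2e^{\sqrt k}.
\]
For $k\ge2$ we have $z_k/z_{k-1}\le1+1/(3\sqrt k)$. Hence, whenever $w>z_{k-1}^2$,
\begin{equation}\label{eq:grid}
(\nu_k+2)z_k\le\big(\sqrt2\,(k-1)^{1/4}+5\big)z_{k-1}\le h_\tau(w)+5\sqrt w .
\end{equation}
Let $x=\tau y^2/\rho$ and suppose that $x\ge x_1$. Let $k_0$ be the largest index with $x_{k_0}\le x$, so that $(\nu_{k_0}+2)z_{k_0}\le y$.

If $Y_\tau>y$, some $t$ satisfies $G_t>y+h_\tau(w_t)+8\sqrt{s_t}$. Let $k\ge k_0$ be the smallest index with $w_t\le z_k^2$. Then $(\nu_k+2)z_k\le y+h_\tau(w_t)+5\sqrt{s_t}$, by the choice of $k_0$ if $k=k_0$ and by \eqref{eq:grid} otherwise. So the event in \eqref{eq:box} occurs for $(z_k,\nu_k)$. As $k\ge k_0$ is equivalent to $x<x_{k+1}$, we get for all $x>0$
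\[
\Prob\{Y_\tau>y\}\le\phi(x):=\I\{x<x_1\}+2\sum_{k\ge1}e^{-\nu_k^2/2}\,\I\{x<x_{k+1}\}.
\]
The function $\phi$ is non-increasing. Its integral over $(0,\infty)$ is a finite universal constant, because $x_{k+1}e^{-\nu_k^2/2}\le c\sqrt k\,e^{-\sqrt2k^{1/4}}$. Integrating in $y^2$ gives the first claim, and summing over integer values of $\tau$ gives the second.

Finally take $A=A^*$ and $y=\bar\Delta/4$. Then $\Delta_t\I\{\mathbb G_t\}\le4Y_t\I\{Y_t>y\}$, and
\[
\sum_t\E\big[Y_t\I\{Y_t>y\}\big]=\sum_t\Big(y\,\Prob\{Y_t>y\}+\int_y^\infty\Prob\{Y_t>u\}\,du\Big)\le\frac{c\rho}y .\qedhere
\]
\end{proof}

\subsection{Bounding the variance term}\label{sec:var}

We group the regular stages by the size of $E_t(A_t)$. The next lemma bounds the number of stages in a group using only the counters at its first stage. It relies on a weighted form of the Kiefer--Wolfowitz design \cite{KW}, which appears only in the analysis. For a vector $q$ and a set $I$ of arms, write $q(I)=\sum_{i\in I}q_i$.

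\begin{lemma}\label{lem:count}
Let $\mathcal B\subset\mathcal A$ be non-empty, and let $I$ be the set of arms it covers. Let $q_i>0$ and $W_t(A)=\sum_{i\in A}q_i/n_t^{(i)}$. There is a probability $\pi$ on $\mathcal B$, depending only on $\mathcal B$ and $q$, such that the following holds on every trajectory. If $\mathcal T$ is a finite set of stages with first element $t_0$, and if $A_t\in\mathcal B$ and $W_t(A_t)\ge\beta>0$ for all $t\in\mathcal T$, then
\[
|\mathcal T|\le\frac{4q(I)}{\beta^2}\sum_{A\in\mathcal B}\pi(A)W_{t_0}(A).
\]
\end{lemma}
\begin{proof}
Let $\pi$ maximize $\sum_{i\in I}q_i\log p_i$, where $p_i=\sum_{A\ni i}\pi(A)$. At the maximum all $p_i$ are positive. The derivative towards any $A\in\mathcal B$ is non-positive, which reads $\sum_{i\in A}q_i/p_i\le q(I)$.

Set $N_i=2q(I)p_i/\beta$. For $t\in\mathcal T$, the arms with $n_t^{(i)}>N_i$ contribute at most $\beta/2$ to $W_t(A_t)$. So the other arms contribute at least $\beta/2$. Arm $i$ is pulled at most $N_i$ times while $1\le n_t^{(i)}\le N_i$, and $n_t^{(i)}\ge n_{t_0}^{(i)}$ on $\mathcal T$. Therefore
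\[
\frac\beta2|\mathcal T|\le\sum_{i\in I}\frac{q_iN_i}{n_{t_0}^{(i)}}=\frac{2q(I)}\beta\sum_{A\in\mathcal B}\pi(A)W_{t_0}(A).\qedhere
\]
\end{proof}

Because $\pi$ is not random, we need only control $W_{t_0}(A)$ in expectation for each fixed $A$. No union bound over the actions is required.

\begin{lemma}\label{lem:anchor}
Let $\epsilon>0$ and $\tau=\rho/\epsilon^2$, and suppose that $E_t(A)\le G_t(A)+6\epsilon$.

(a) If $t\ge\tau$, then $s_t(A)\le(6\epsilon+Y_\tau(A))^2$.

(b) If $\ell\ge1$ and $t\ge\tau e^\ell$, then $w_t(A)\le c\epsilon^2/\ell+4Y_{\ell\tau}(A)^2$.
\end{lemma}
\begin{proof}
Write $w=w_t(A)$ and $s=s_t(A)$. For any $0<\tau'\le t$, the hypothesis and the definition of $Y_{\tau'}$ give
\[
\big(h_t(w)-h_{\tau'}(w)\big)+\sqrt s\le6\epsilon+Y_{\tau'}(A),
\]
and the bracket is non-negative. The choice $\tau'=\tau$ proves (a).

For (b) take $\tau'=\ell\tau$. We may assume that $w>4Y_{\ell\tau}(A)^2$ and $w>\epsilon^2/\ell$. Since $s\ge w$,
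\[
\big(h_t(w)-h_{\ell\tau}(w)\big)+\tfrac12\sqrt w\le6\epsilon .
\]
Thus $w\le144\epsilon^2$, which suffices if $\ell\le100$. If $\ell>100$, then
\[
h_{\ell\tau}(w)\le\sqrt{2w\log(144\ell)}\le\tfrac12\sqrt{w\ell}.
\]
On the other hand $tw/\rho\ge e^\ell/\ell\ge e^{\ell/2}$, so $h_t(w)\ge\sqrt{w\ell}$. It follows that $w\ell\le144\epsilon^2$.
\end{proof}

For $\epsilon\in\{2^j:j\in\mathbb Z\}$, say that a regular stage has \emph{level} $\epsilon$ if $\epsilon<E_t(A_t)\le2\epsilon$.

\begin{lemma}\label{lem:level}
No stage has level $\epsilon<\bar\Delta/4$. For the other values of $\epsilon$, the expected number of stages $t\le T$ of level $\epsilon$ is at most
\[
\frac c{\epsilon^2}\Big(\rho+\sum_{i:\ \bar\Delta_i\le4\epsilon}\big(b_i+v_i\log_+(T\epsilon^2/\rho)\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal B=\{A:\delta<\Delta_A\le4\epsilon\}$. This set is empty if $\epsilon<\bar\Delta/4$, and the set $I$ of arms it covers is contained in $\{i:\bar\Delta_i\le4\epsilon\}$. By Lemma~\ref{lem:regular}, at a stage of level $\epsilon$ we have $A_t\in\mathcal B$, and every $A\in\mathcal B$ satisfies the hypothesis of Lemma~\ref{lem:anchor}. Let $\tau=\rho/\epsilon^2$. At most $e\rho/\epsilon^2$ stages have $t<e\tau$. Each remaining stage of level $\epsilon$ is of one of two kinds.

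\emph{First kind: $9\sqrt{s_t(A_t)}\ge\epsilon/2$.} Apply Lemma~\ref{lem:count} to these stages with $q=b$ and $\beta=\epsilon^2/324$, and apply Lemma~\ref{lem:anchor}(a) at the first of them. Their number is at most
\[
c\,b(I)\,\epsilon^{-4}\sum_{A\in\mathcal B}\pi(A)\big(6\epsilon+Y_\tau(A)\big)^2 .
\]
Lemma~\ref{lem:Y} gives $\E Y_\tau(A)^2\le c\epsilon^2$, so the expectation is at most $c\,b(I)/\epsilon^2$.

\emph{Second kind: $h_t(w_t(A_t))\ge\epsilon/2$.} Split these stages into the blocks $\tau e^\ell\le t<\tau e^{2\ell}$, for $\ell=1,2,4,\dots$ We have $w_t(A_t)\le s_t(A_t)\le\epsilon^2$, so in block $\ell$ the logarithm in $h_t$ is at most $2\ell$. Hence $w_t(A_t)\ge\epsilon^2/(16\ell)$. Apply Lemma~\ref{lem:count} to the stages of this block with $q=v$ and $\beta=\epsilon^2/(16\ell)$, and apply Lemma~\ref{lem:anchor}(b) at the first of them. Since $\E Y_{\ell\tau}(A)^2\le c\epsilon^2/\ell$, their expected number is at most
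\[
c\,v(I)\,\frac{\ell^2}{\epsilon^4}\cdot\frac{\epsilon^2}\ell=\frac{c\,v(I)\,\ell}{\epsilon^2}.
\]
Only the values $\ell\le\log(T/\tau)$ occur, and they sum to at most $2\log_+(T\epsilon^2/\rho)$.
\end{proof}

A stage of level $\epsilon$ costs at most $4\epsilon$. For any $x>0$, summing over the powers of two $\epsilon\ge x/4$ gives
\[
\sum_\epsilon\frac1\epsilon\le\frac8x,\qquad
\sum_\epsilon\frac{\log_+(T\epsilon^2/\rho)}\epsilon\le c\,\frac{1+\log_+(Tx^2/\rho)}x .
\]
We use these with $x=\bar\Delta$ and $x=\bar\Delta_i$. As $v_i\le b_i$, the expected regret of the regular stages is bounded by the first two terms of Theorem~\ref{th:main}. By Lemmas~\ref{lem:H} and~\ref{lem:Y}, the same terms cover $\mathbb H_t$ and $\mathbb G_t$. This proves Theorem~\ref{th:main}.

\section{Conclusion}

In the worst case, the regret of a semi-bandit with known covariance has two parts. The first has order $\sigma^2dm/\Delta$ whatever the correlations. The second grows like $2(1+\gamma(m-1))\sigma^2(d-m)\log T/\Delta$. One optimistic algorithm is optimal for both, and the polylogarithmic factor in the leading term of \cite{DP} was a product of the analysis.

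We leave open whether the same guarantees can be obtained using only a linear optimization oracle over $\mathcal A$, and whether they persist when the covariance has to be learned.

\appendix
\section{Remaining proofs}

\subsection{Lower bound}\label{app:lower}

We give two action sets. The first forces a regret of at least $\frac{\kappa\sigma^2d}{8\Delta}\log_+\frac{T\Delta^2}{\sigma^2dm}$. The second forces a regret of at least $c\min\{T\Delta,\sigma^2dm/\Delta\}$. Choosing the one with the larger bound proves Theorem~\ref{th:lower}.

\paragraph{Disjoint paths.}
This is the standard two-point argument \cite[Chapters 14--16]{LS}. Take $d/m$ disjoint actions and noise $\mathcal N(0,\Gamma)$, and spread the mean of each action evenly over its arms. In the first problem, action $1$ has mean $\Delta$ and the others have mean $0$. Let $j\ne1$ be the action played least in expectation. The second problem raises the mean of $j$ to $2\Delta$. Let $R$ be the larger of the two expected regrets.

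In the first problem, $j$ is played at most $2mR/(d\Delta)$ times in expectation. The all-ones vector is an eigenvector of the covariance matrix of a path, with eigenvalue $\kappa\sigma^2$. So each play of $j$ contributes $2\Delta^2/(m\kappa\sigma^2)$ to the divergence between the two laws of the history. This divergence is therefore at most $x=4R\Delta/(d\kappa\sigma^2)$.

The Bretagnolle--Huber inequality states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\KL(P,P')}$ for every event $\mathcal E$. Applied to the event that action $1$ is played at most $T/2$ times, it gives $2R\ge\frac{T\Delta}4e^{-x}$. Thus
\[
e^{2x}\ge2xe^x\ge\frac{T\Delta^2}{d\kappa\sigma^2}\ge\frac{T\Delta^2}{dm\sigma^2},
\]
which is the first bound.

\paragraph{Construction of a code.}
Let $K\ge2$ be the largest power of two not exceeding $d/m$, and let $k=\max(1,\lfloor m/16\rfloor)\ge m/32$. The arms are the pairs in $\{1,\dots,m\}\times\mathbb F_K$. A word $y\in\mathbb F_K^m$ is identified with the action $\{(j,y_j):j\le m\}$. We need a set $\mathcal A$ of words such that:
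\begin{itemize}
\item[(i)] distinct words differ in at least $k$ positions;
\item[(ii)] a uniform word $B\in\mathcal A$ contains any given $k$ arms with probability at most $K^{-k}$.
\end{itemize}
For $m<16$ take all words. Otherwise we use the Gilbert--Varshamov argument. Let $r=\lfloor m/2\rfloor$ and let $M$ be a uniform $r\times m$ matrix over $\mathbb F_K$. Call a word \emph{light} if it has at most $k$ non-zero entries. With $H$ the binary entropy, there are at most $2^{mH(1/16)}K^{m/16}\le K^{0.4m}$ light words. The probability that $xM$ is light for some $x\ne0$, or that $My=0$ for some light $y\ne0$, is at most
\[
K^{r-0.6m}+K^{0.4m-r}\le2^{-1.6}+2^{-1.1}<1 .
\]
Fix an $M$ for which neither happens, and let $\mathcal A$ be its row space. Property (i) holds by linearity. Property (ii) holds because any $k$ columns of $M$ are linearly independent.

\paragraph{Regret on the code.}
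Let $\zeta=\Delta/k$ and draw $B$ uniformly from $\mathcal A$. Take $\mu=\zeta B$ and noise $\mathcal N(0,\sigma^2I)$. Then $C\preceq_+\Gamma$, and by (i) every action other than $B$ has its gap in $[\Delta,32\Delta]$. It suffices to bound from below the regret averaged over $B$. Set
\[
n_0=\Big\lfloor\frac{2k\sigma^2}{25m\zeta^2}\Big\rfloor,\qquad
N=\frac{k^2K\sigma^2}{100m^2\zeta^2}\ge\frac{c\,\sigma^2dm}{\Delta^2}.
\]
If $N<1$, the first stage already costs at least $\Delta/2\ge N\Delta/2$ on average. Otherwise let $n=\min(T,\lfloor N\rfloor)$, and let $\mathcal E$ be the event that $B$ is played more than $n/2$ times in the first $n$ stages.

As the arms are independent, the successive rewards of each arm can be drawn in advance. Let $P$ be the joint law of $B$, of this table of rewards and of the random seed of the algorithm. Define $P'$ in the same way, except that the first $n_0$ rewards of every arm have mean $0$. Then
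\[
\KL(P,P')=\frac{mn_0\zeta^2}{2\sigma^2}\le\frac k{25}.
\]

Under $P'$, condition on the noises and the seed, which leaves $B$ uniform. The first $n$ stages now depend on $B$ only through the answers to the questions ``is $i$ in $B$?'', one for each arm $i$ that reaches its $(n_0+1)$-th pull. Order the questions by time, breaking ties by a fixed rule. Their number is at most $q=\lfloor mn/(n_0+1)\rfloor\le kK/8$.

Record the ranks of the positive answers, stopping at the $k$-th. A record with $k$ entries determines $k$ arms of $B$. A shorter record determines all $n$ stages, so it is compatible with $\mathcal E$ for at most one value of $B$. By (ii), each record contributes at most $K^{-k}$ to the probability of $\mathcal E$. Hence
\[
P'(\mathcal E)\le K^{-k}\sum_{j\le k}\binom qj\le K^{-k}\Big(\frac K2\Big)^k\Big(1+\frac2K\Big)^q\le2^{-k}e^{k/4}\le e^{-0.4k}.
\]
Applying \eqref{eq:DV} with $F=0.4k\,\I\{\mathcal E\}$ gives
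\[
0.4k\,P(\mathcal E)\le\frac k{25}+\log(2-e^{-0.4k})\le0.33k .
\]
So $P(\mathcal E)\le5/6$, and the average regret is at least $n\Delta/12$. This is the second bound. \qed

\subsection{Asymptotic upper bounds}\label{app:asymp}

We first treat together the three algorithms of Theorems~\ref{th:exact} and~\ref{th:ols}. Write $w_t(A)=\sum_{i\in A}v_{i,A}/n_t^{(i)}$, where $v_{i,A}=v_i$ for OLS-MOSS and $v_{i,A}=(1+\lambda)\sigma_i^2$ for OLS-UCB. Let $r_t(A)=\sum_{i\in A}\sigma_i(n_t^{(i)})^{-1/2}$. Since $\Gamma^{(ij)}\ge0$ and $n_t^{(ij)}\le(n_t^{(i)}n_t^{(j)})^{1/2}$, OLS-UCB satisfies
\begin{equation}\label{eq:olsb}
2f(t)w_t(A)\le E_t(A)^2\le2f(t)\big(w_t(A)+\gamma r_t(A)^2\big).
\end{equation}
For all three algorithms and all large $t$,
\begin{equation}\label{eq:sand}
(1-o(1))\sqrt{2w_t(A)\log t}-o(1)\le E_t(A)\le c'\sqrt{w_t(A)\log t},
\end{equation}
where $c'$ and the $o(1)$ terms are deterministic but may depend on the parameters. To check the lower bound for OLS-MOSS and its variant, note that either $w_t(A)\le\log^{-2}t$ or $\log(tw_t(A)/\rho)\ge(1-o(1))\log t$.

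\paragraph{Reduction to almost sure bounds.}
Take $\delta=0$. For OLS-MOSS, Lemmas~\ref{lem:H} and~\ref{lem:Y} show that the non-regular stages have bounded expected regret. The same is true for the variant of Theorem~\ref{th:ols}(b), because Lemmas~\ref{lem:conc} and~\ref{lem:Y} use only $w_t\le s_t$ and admissibility for vectors supported in the fixed action $A$. For OLS-UCB, redefine $\mathbb G_t$ as $\{G_t(A^*)\ge E_t(A^*)\}$. These events have summable probabilities by \cite[Lemma~3]{DP}, so the conclusion is the same.

In all three cases a regular stage has $\Delta_t\le2E_t(A_t)$. Let $N_t(A)$ be the number of plays of $A$ before $t$. Since $n_t^{(i)}\ge N_t(A)$ for $i\in A$, \eqref{eq:sand} shows that the number of regular stages up to $T\ge2$ is at most a deterministic multiple of $\log T$. By the reverse Fatou lemma, applied to the regret of these stages, it suffices to prove each bound almost surely for $\limsup R_T/\log T$.

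\begin{lemma}\label{lem:as}
Almost surely, all counters tend to infinity, $E_t(A_t)\ge\Delta_t-o(1)$, and
\begin{equation}\label{eq:feas}
2w_t(A)\log t\le\Delta_A^2+o(1)\qquad\text{for every }A\in\mathcal A .
\end{equation}
\end{lemma}
\begin{proof}
Work on the almost sure event that $\xi_{i,n}\to0$ for every $i$. On it, $\hat\mu_t$ is bounded. Given a large $t$, consider the action played most often in $[t/2,t]$, and let $t'$ be the last stage of this interval at which it is played. At $t'$ each of its arms has at least $t/(2|\mathcal A|)-1$ pulls. By \eqref{eq:sand}, its index is then at most $A^{*\top}\mu+o(1)$. As this index is the largest one,
\[
E_{t'}(A)\le\Delta_A+G_{t'}(A)+o(1)\qquad\text{for every }A .
\]
The right side is bounded, so \eqref{eq:sand} forces $w_{t'}(A)\to0$. Thus all counters diverge and $\hat\mu_t\to\mu$. The display now gives $2w_{t'}(A)\log t'\le\Delta_A^2+o(1)$. This implies \eqref{eq:feas}, since $w_t\le w_{t'}$ and $\log t'\sim\log t$. Finally, $A_t^\top\hat\mu_t+E_t(A_t)\ge A^{*\top}\hat\mu_t$ gives $E_t(A_t)\ge\Delta_t-o(1)$.
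\end{proof}

From now on we fix a trajectory on which Lemma~\ref{lem:as} holds. For OLS-MOSS and its variant, $w_t(A)$ and $s_t(A)$ tend to $0$. So $E_t(A)\le\sqrt{2w_t(A)\log t}+o(1)$, and therefore
\begin{equation}\label{eq:tight}
2w_t(A_t)\log t\ge\Delta_t^2-o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
We show that the normalized numbers of plays approach the maximizers of a concave potential, in the spirit of sequential optimal design \cite{wynn}. Let $\mathcal S$ be the set of suboptimal actions. For $x\in\mathbb R_+^{\mathcal S}$ write $x^{(i)}=\sum_{A\in\mathcal S,\,A\ni i}x_A$, and let
\[
\Phi(x)=\sum_{i\in J}2v_i\log x^{(i)}-\sum_{A\in\mathcal S}x_A\Delta_A^2 .
\]
This function is concave and upper semi-continuous, and it tends to $-\infty$ at infinity. So it has a maximizer $x^*$.

Let $\ell_t=\log t$ and $x_t=(N_t(A)/\ell_t)_{A\in\mathcal S}$. For $i\in J$ we have $x_t^{(i)}=n_t^{(i)}/\ell_t$. For $i\notin J$, applying \eqref{eq:feas} to an optimal action that contains $i$ gives $\ell_t/n_t^{(i)}\to0$. Hence $\partial_A\Phi(x_t)=2w_t(A)\ell_t-\Delta_A^2+o(1)$. By \eqref{eq:feas} and \eqref{eq:tight},
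\begin{equation}\label{eq:grad}
\partial_A\Phi(x_t)\le o(1)\ \text{ for all }A\in\mathcal S,\qquad
\partial_{A_t}\Phi(x_t)\ge-o(1)\ \text{ if }A_t\in\mathcal S .
\end{equation}
Moreover \eqref{eq:tight} implies $N_t(A)=O(\ell_t)$ for $A\in\mathcal S$, and \eqref{eq:feas} keeps $x_t^{(i)}$ away from $0$ for $i\in J$. So $x_t$ eventually stays in a compact convex set on which $\nabla\Phi$ is Lipschitz.

Let $D_t=\Phi(x^*)-\Phi(x_t)\ge0$. By concavity and the first part of \eqref{eq:grad},
\[
D_t\le\nabla\Phi(x_t)^\top(x^*-x_t)\le o(1)-\nabla\Phi(x_t)^\top x_t .
\]
Let $\mathbf e_t$ be the basis vector of $A_t$ if $A_t\in\mathcal S$, and $0$ otherwise. With $\alpha_t=1-\ell_t/\ell_{t+1}$, we have $x_{t+1}-x_t=\mathbf e_t/\ell_{t+1}-\alpha_tx_t$, which tends to $0$. A first-order expansion, the last display and the second part of \eqref{eq:grad} give
\[
D_{t+1}\le(1-\alpha_t)D_t+o(1)\big(\alpha_t+\|\mathbf e_t\|/\ell_{t+1}\big).
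\]
Equivalently,
\[
\ell_{t+1}D_{t+1}\le\ell_tD_t+o(1)\big(\ell_{t+1}-\ell_t+\|\mathbf e_t\|\big).
\]
Since $\sum_{t<T}\|\mathbf e_t\|=O(\ell_T)$, summing shows that $\ell_TD_T=o(\ell_T)$. Every limit point $x$ of $(x_t)$ therefore maximizes $\Phi$.

At a maximizer, $x_A>0$ implies $\Delta_A^2=\sum_{i\in A\cap J}2v_i/x^{(i)}$. Consequently
\[
\sum_{A\in\mathcal S}x_A\Delta_A=\sum_{i\in J}\frac{2v_i}{x^{(i)}}\sum_{A\ni i}\frac{x_A}{\Delta_A}\le\sum_{i\in J}\frac{2v_i}{\Delta_{i,\min}} .
\]
As $R_T/\ell_{T+1}=\sum_{A\in\mathcal S}(x_{T+1})_A\Delta_A$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ols}]
Set $\gamma'=\gamma$ in case (a) and $\gamma'=0$ in case (b). Let $T$ be large and let $t_0=\lceil\sqrt T\rceil$. By \eqref{eq:feas}, every suboptimal $A$ satisfies $w_{t_0}(A)\log T\le2\Delta_A^2$. By Lemma~\ref{lem:as} and \eqref{eq:olsb} in case (a), or by \eqref{eq:tight} in case (b), every stage $t\in[t_0,T]$ with $\Delta_t>0$ satisfies
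\[
w_t(A_t)\log T\ge\Delta_t^2/8\qquad\text{or}\qquad\gamma'r_t(A_t)^2\log T\ge\Delta_t^2/8 .
\]

Suppose that the first inequality holds. The arms with $n_t^{(i)}>32n_{t_0}^{(i)}$ contribute at most $\Delta_t^2/16$ to its left side. So
\[
\Delta_t\le16\log T\sum_{i\in A_t}\frac{v_{i,A_t}}{\Delta_t}\cdot\frac{\I\{n_t^{(i)}\le32n_{t_0}^{(i)}\}}{n_t^{(i)}} .
\]
Since $\sum_{j=n}^{32n}1/j\le1+\log32<4.5$, these stages cost at most
\[
72\log T\sum_i\ \max_{A\ni i,\ \Delta_A>0}\frac{v_{i,A}}{\Delta_A}.
\]

Suppose that the second inequality holds, and let $\beta=\sqrt{8\gamma'\log T}$. Sharing the gap among the arms again \cite{WC},
\[
\Delta_t\le2\beta r_t(A_t)-\Delta_t\le\sum_{i\in A_t}\Big(\frac{2\beta\sigma_i}{(n_t^{(i)})^{1/2}}-\frac{\Delta_{i,\min}}m\Big)_+ .
\]
For $y>0$ we have $\int_0^\infty(2\beta\sigma_ix^{-1/2}-y)_+\,dx=4\beta^2\sigma_i^2/y$. So these stages cost at most $32\gamma'm\log T\sum_i\sigma_i^2/\Delta_{i,\min}$.

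Let $\Lambda\log T$ be the sum of the two costs. We have shown that $R_T\le R_{\lfloor\sqrt T\rfloor}+\Lambda\log T$ for all large $T$. Iterating gives $R_T\le2\Lambda\log T+O(1)$, which proves (a) and (b).
\end{proof}

\end{document}
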